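\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\sR}{\mathbb R}
\newcommand{\sZ}{\mathbb Z}
\newcommand{\hA}{\widehat{\mathbf A}}
\newcommand{\hL}{\widehat{\mathbf L}}
\newcommand{\bT}{\mathbf T_{\boldsymbol\theta}}
\newcommand{\ones}{\mathbf 1}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\textbf{Universal limits of graph framelet convolutions:\\ a sharp threshold on the number of bands}}
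\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linearized spectral framelet convolution is a gradient flow that can be dominated by either the lowest or the highest graph frequency. We ask when its learnable filter can instead steer it to an arbitrary $k$-dimensional space of signals. We prove that exactly $(k+1)(k+2)/2$ frequency bands are needed. An explicit tight framelet system with this many bands realizes the projection onto almost every $k$-dimensional subspace as an infinite-depth limit, on every connected graph of diameter at least $4k-4$. With fewer bands, there are bounded-degree graphs on which all but an exponentially small fraction of subspaces cannot even be approximated, by any filter at any depth. The same failure occurs whenever the bands are linearly independent. It therefore affects the Haar and B-spline framelets with any number of scales, already for $k=1$. Finally, on bounded-degree graphs, a constant number of bands approximates every $k$-dimensional projection at polynomial depth.
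\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute node representations by repeatedly applying an operator built from the graph. In GCN \cite{kipf} this operator is the normalized adjacency matrix. Framelet-based models \cite{dong,zheng,yang} first split a signal into several frequency bands. The spectral framelet convolution of \cite{zheng} then multiplies each framelet coefficient by its own learnable number, one for every band and node, and reconstructs the signal.

A basic question about such a model is what remains of the input after many layers. For GCN only the lowest frequency remains, which is the source of over-smoothing and rank collapse \cite{oono,roth}. Di Giovanni et al.\ \cite{graff} studied this question through gradient flows and distinguished low-frequency-dominant (LFD) from high-frequency-dominant (HFD) dynamics. Han, Shi, Shao and Gao \cite{han} proved that framelet convolutions can produce both. They asked for necessary conditions, and more broadly how multiple scales and frequency separation affect the capacity of a GNN.

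The two regimes leave most of this question open. In both, the limit lies in an extreme eigenspace of the Laplacian, which is usually one-dimensional and does not depend on the task. A model that adapts to the task should be able to choose the space of signals that it keeps. In this paper we determine how many bands this requires. The contributions are the following.
\begin{itemize}
\item We construct \emph{simplex framelets} with $\binom{k+2}{2}$ bands. On every connected graph of diameter at least $4k-4$, almost every $k$-dimensional subspace is the limit of the convolution for an explicit filter with entries in $[\frac12,\frac32]$ (Theorem \ref{thm_upper}). In particular, every labelling with $k$ classes can be separated at infinite depth, whatever its homophily.

\item We prove that no system with fewer bands has this property (Theorem \ref{thm_lower}). The threshold is thus quadratic in $k$, although counting parameters suggests about $k$ bands. The proof also excludes every system with linearly independent bands. Hence no number of Haar or B-spline scales suffices even for $k=1$, while three phase shifts of a single Haar band do.

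\item For graphs of bounded degree, we show that a number of bands independent of the graph size approximates \emph{every} $k$-dimensional projection at polynomial depth (Theorem \ref{thm_depth}).
\end{itemize}

\paragraph{Organization.}
Section \ref{sect_related} discusses earlier work, and Section \ref{sect_prelim} defines the model and its limit spaces. Section \ref{sect_upper} introduces simplex framelets and proves their universality. Section \ref{sect_lower} proves the matching lower bound. Section \ref{sect_depth} treats finite depth.

\section{Related works}
\label{sect_related}

\paragraph{Gradient flows and infinite-depth limits.}
The frequency analysis of spectral framelet convolution in \cite{han} takes the filter to be constant on each band. The layer is then a function of the Laplacian, and only finitely many limit spaces are possible. This type of analysis has been carried over to $p$-Laplacian regularized framelets \cite{shi}. The closest expressivity results concern sheaf diffusion. Bodnar et al.\ \cite{bodnar} show that learnable edge maps with stalks of dimension $k$ separate $k$ classes in the limit, and that one-dimensional stalks cannot separate three classes. See \cite{index} for a recent study of the harmonic space. Our model has one scalar propagation operator shared by all channels, and we prescribe its entire limit.

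\paragraph{Subspace projection by graph filters.}
Computing a projection by a local iteration goes back to \cite{barbarossa}. Romero et al.\ \cite{romero} give a necessary condition on the number of edges and note that sufficient conditions are much harder to obtain. Segarra et al.\ \cite{segarra} give conditions for a node-variant filter of high enough order to equal a given matrix. Here the number of bands must stay fixed as the graph grows.

\paragraph{Rigidity and phase retrieval.}
The energy in Section \ref{sect_upper} is a spectral version of the alignment energy of manifold learning \cite{zha}. For the spatial version, Gortler et al.\ \cite{gortler} identify the kernel under a vertex-connectivity assumption. We use instead Lov\'asz's theorem on generic hyperplane sections \cite{lovasz,raz}. A positive semidefinite combination of rank-one measurements with prescribed kernel is a dual certificate for PhaseLift \cite{candes}, and obtaining products from squares is the polarization idea used in \cite{alexeev}. Our lower bound starts from the rank bound of Barvinok \cite{barvinok} and Pataki \cite{pataki}. Applied directly to all framelet coefficients of a large graph, that bound says nothing for fixed $k$. The main work is to construct graphs on which it applies node by node.

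\section{Preliminaries}
\label{sect_prelim}

\paragraph{Graphs.}
As in \cite{han}, graphs are undirected and unweighted, with $n$ nodes and a self-loop at each node. Degrees $d_p$ count the loop. We write $\hA=\mb D^{-1/2}\mb A\mb D^{-1/2}$ and $\hL=\mb I-\hA$. The spectrum of $\hL$ lies in $[0,2]$. For matrices, $\|\cdot\|$ is the operator norm, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ are the Frobenius product and norm. The orthogonal projection onto a subspace $\mc U$ is $\mb P_{\mc U}$. A \emph{random} $k$-dimensional subspace is the column space of an $n\times k$ standard Gaussian matrix, and ``almost every'' subspace refers to this distribution.

\paragraph{Framelets and spectral framelet convolution.}
A \emph{framelet system with $B$ bands} is a list of real analytic functions $g_1,\dots,g_B$ on $[0,2]$ with $\sum_b g_b^2=1$. As for quasi-framelets \cite{yang}, no refinement equation is imposed. Put $\mc W_b=g_b(\hL)$, and let $\bs\psi_{b,p}=\mc W_b\mb e_p$ be the framelet of band $b$ at node $p$. The linearized spectral framelet convolution \cite{zheng,han} is
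\begin{equation}\label{eq_model}
\mb H(\ell+1)=\bT\mb H(\ell)\mb W,\qquad
\bT=\sum_b\mc W_b^\top\diag(\bs\theta_b)\mc W_b=\sum_{b,p}\theta_{b,p}\,\bs\psi_{b,p}\bs\psi_{b,p}^\top .
\end{equation}
Here $\mb H(\ell)\in\sR^{n\times c}$, the weight $\mb W$ is symmetric, and $\bs\theta\in\sR^{Bn}$ is the learnable \emph{filter}. The matrices $\bT$ form a linear space $\mc M$, which contains $\mb I$ by tightness.

\paragraph{Gradient flow and limit spaces.}
Equation \eqref{eq_model} is gradient descent with unit stepsize on the energy $\frac12\trace(\mb H^\top\mb H-\mb H^\top\bT\mb H\mb W)$ \cite{han}. In an eigenbasis of $\mb W$, the channel with eigenvalue $w$ evolves by $\mb T_{w\bs\theta}$. It therefore suffices to study the powers of $\bT$.

\begin{definition}
A subspace $\mc U\subseteq\sR^n$ is a \emph{limit space} if $\bT^\ell\to\mb P_{\mc U}$ as $\ell\to\infty$ for some $\bs\theta$. The \emph{approximation error} of a subspace is
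\[
\err(\mc U)=\inf\big\{\|\bT^\ell-\mb P_{\mc U}\| : \bs\theta\in\sR^{Bn},\ \ell\ge1\big\}.
\]
A framelet system is \emph{$k$-universal} if there is a $D$ such that, on every connected graph of diameter at least $D$, almost every $k$-dimensional subspace is a limit space.
\end{definition}

\begin{remark}
Since $\mb I\in\mc M$, the limit spaces are exactly the kernels of the positive semidefinite elements of $\mc M$. The nonzero ones are the top eigenspaces of elements of $\mc M$, so the normalized continuous-time flow has the same limit spaces. LFD and HFD dynamics correspond to limit spaces inside the two extreme eigenspaces of $\hL$.
\end{remark}

\section{Simplex framelets and their limit spaces}
\label{sect_upper}

Let $\bs\beta=(\beta_0,\dots,\beta_s)^\top$ be a framelet system. Fix a matrix $\mb O\in\sR^{(s+2)\times(s+1)}$ whose columns are an orthonormal basis of $\ones^\perp$. Its rows are the vertices of a regular simplex. The \emph{simplex system} of $\bs\beta$ has one band for each edge of this simplex:
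\begin{equation}\label{eq_simplex}
g_{ij}=\frac{(\mb e_i-\mb e_j)^\top\mb O\bs\beta}{\sqrt{s+2}},\qquad 1\le i<j\le s+2 .
\end{equation}
Let $\mb K_p\in\sR^{(s+1)\times n}$ have rows $\mb e_p^\top\beta_r(\hL)$, so that $\sum_p\mb K_p^\top\mb K_p=\mb I$. Given a target $\mc U$, let $\bs\Pi_p$ be the orthogonal projection of $\sR^{s+1}$ onto $(\mb K_p\mc U)^\perp$, and set $\mb Q_{\mc U}=\sum_p\mb K_p^\top\bs\Pi_p\mb K_p$. The associated energy is
\begin{equation}\label{eq_energy}
\mb y^\top\mb Q_{\mc U}\mb y=\sum_p\dist(\mb K_p\mb y,\mb K_p\mc U)^2 .
\end{equation}
Clearly $0\preceq\mb Q_{\mc U}\preceq\mb I$ and $\mc U\subseteq\ker\mb Q_{\mc U}$.

\begin{proposition}\label{prop_filter}
The functions \eqref{eq_simplex} form a framelet system. The filter $\theta_{ij,p}=1+(\mb O\bs\Pi_p\mb O^\top)_{ij}$ has entries in $[\frac12,\frac32]$ and gives $\bT=\mb I-\mb Q_{\mc U}/(s+2)$. In particular, $\ker\mb Q_{\mc U}$ is a limit space.
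\end{proposition}
\begin{proof}
Every symmetric $\mb Z$ with $\mb Z\ones=0$ satisfies $\mb Z=-\sum_{i<j}Z_{ij}(\mb e_i-\mb e_j)(\mb e_i-\mb e_j)^\top$. The off-diagonal entries of $\mb Z=\mb O\mb O^\top$ equal $-1/(s+2)$, so this choice gives $\sum_{i<j} g_{ij}^2=\|\bs\beta\|^2=1$. The choice $\mb Z=\mb O\bs\Pi_p\mb O^\top$ gives
\[
\sum_{i<j}Z_{ij}\,\bs\psi_{ij,p}\bs\psi_{ij,p}^\top=-\mb K_p^\top\bs\Pi_p\mb K_p/(s+2),
\]
and we sum over $p$. Finally, this $\mb Z$ is an orthogonal projection, so $Z_{ij}^2\le Z_{ii}-Z_{ii}^2\le\frac14$ for $i\neq j$.
\end{proof}

For the rest of this section, take $s=k$ and the one-scale B-spline system
\begin{equation}\label{eq_bspline}
\beta_r(\lambda)=\tbinom kr^{1/2}\sin^r(\lambda/8)\cos^{k-r}(\lambda/8),\qquad r=0,\dots,k .
\end{equation}
For $k=1$ this is the Haar system. With a suitable $\mb O$, its simplex system is, up to signs, $\sqrt{2/3}\,\cos(\lambda/8+j\pi/3)$ for $j=0,1,2$.

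\begin{theorem}\label{thm_upper}
Consider the simplex system of \eqref{eq_bspline}, which has $\binom{k+2}{2}$ bands, on a connected graph with $n>k$ nodes and diameter at least $4k-4$. For almost every $k$-dimensional subspace $\mc U$, the filter of Proposition \ref{prop_filter} satisfies $\bT^\ell\to\mb P_{\mc U}$.
\end{theorem}

We need two lemmas. For subspaces $\mc K_1,\dots,\mc K_n$ and a set $S$ of indices, write $\mc K_S=\sum_{p\in S}\mc K_p$.

\begin{lemma}[\cite{lovasz,raz}]\label{lem_lovasz}
Let $\mc K_1,\dots,\mc K_n\subseteq\sR^n$ have dimensions greater than $k$. For almost every $k$-dimensional $\mc U$,
\[
\dim\sum_p(\mc K_p\cap\mc U^\perp)=\min_{\mc P}\sum_{S\in\mc P}(\dim\mc K_S-k),
\]
where $\mc P$ runs over the partitions of $\{1,\dots,n\}$ into nonempty sets.
\end{lemma}

The case $k=1$ is Lov\'asz's theorem. A full proof, including genericity, is in \cite[Sections 5--7]{raz}, which also treats larger $k$. The general case follows as well by intersecting with one random hyperplane at a time. Indeed, the step from $j$ to $j+1$ gives the minimum of $\sum_{S\in\mc P}(\dim\mc K_S-j)-|\mc P'|$ over pairs in which $\mc P$ refines $\mc P'$, and $\mc P'=\mc P$ is optimal.

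Now let $\mc K_p$ be the row space of $\mb K_p$. Call a nonempty set $S$ of nodes \emph{deficient} if $\dim\mc K_S<|S|+k$.

\begin{lemma}\label{lem_diam}
Under the assumptions of Theorem \ref{thm_upper}, we have $\dim\mc K_S\ge|S|$ for all $S$, no singleton is deficient, and no two disjoint sets are both deficient.
\end{lemma}
\begin{proof}
Let $\mb M=\tan(\hL/8)$ and $\mc R_S=\spn\{\mb M^j\mb e_p: p\in S,\ 0\le j\le k\}$. Then $\mc K_S=\cos^k(\hL/8)\mc R_S$, so $\dim\mc K_S=\dim\mc R_S\ge|S|$.

Suppose $S$ is deficient, with $\dim\mc R_S=|S|+a$ and $a\le k-1$. If we add the powers $j=1,\dots,k$ one at a time, some step does not increase the span. Hence $\mc R_S$ is invariant under $\mb M$. Since $\tan(\lambda/8)$ is injective on $[0,2]$, the matrix $\hA$ is a polynomial in $\mb M$, and $\mc R_S$ is invariant under $\hA$.

Every node is within distance $a$ of $S$. Otherwise the vectors $\hA^j\ones_S$, $0\le j\le a+1$, would have strictly increasing supports, and together with the $\mb e_p$, $p\in S$, they would span $|S|+a+1$ dimensions of $\mc R_S$. A deficient singleton thus forces diameter at most $2k-2$. This is excluded by the diameter assumption if $k\ge2$, and by $n>1$ if $k=1$.

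Let $S'$ be a deficient set disjoint from $S$, with excess $a'$. The projections onto $\mc R_S$ and $\mc R_{S'}$ have the form $\mb P=\diag(\ones_S)+\mb R$ and $\mb P'=\diag(\ones_{S'})+\mb R'$, where $\mb R,\mb R'$ have ranks $a,a'$. Hence
\[
\mb P\mb P'=\mb R\mb P'+\diag(\ones_S)\mb R'
\]
has rank $r\le a+a'$. Both projections commute with $\hA$, so the range of $\mb P\mb P'$ is invariant. By Cayley--Hamilton, $f(\hA)\mb P\mb P'=0$ for a monic polynomial $f$ of degree $r$. Therefore $\mb e_p^\top\hA^jf(\hA)\mb e_q=0$ for all $p\in S$, $q\in S'$ and $j\ge0$. If $p$ and $q$ were at distance $D\ge r$, then $j=D-r$ would give $(\hA^D)_{pq}=0$, which is false. So all these distances are at most $a+a'-1$. Any two nodes can be joined through $S$ and $S'$, so the diameter is at most $2(a+a')-1\le4k-5$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_upper}]
By \eqref{eq_energy}, $\ker\mb Q_{\mc U}=\bigcap_p(\mc U+\mc K_p^\perp)$. Its orthogonal complement is $\sum_p(\mc K_p\cap\mc U^\perp)$. By Lemma \ref{lem_diam}, each $\mc K_p$ has dimension $k+1$, and each partition has at most one deficient part. Thus $\sum_{S\in\mc P}(\dim\mc K_S-k)\ge n-k$ for all $\mc P$. Lemma \ref{lem_lovasz} gives $\dim\ker\mb Q_{\mc U}\le k$ for almost every $\mc U$. Then $\ker\mb Q_{\mc U}=\mc U$, and Proposition \ref{prop_filter} applies.
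\end{proof}

\begin{corollary}[Separation of arbitrary labels]
In the setting of Theorem \ref{thm_upper}, fix any partition of the nodes into $k$ classes, and let $c\ge k$ and $\mb W=\mb I$. There is a filter such that, for almost every input, each class is linearly separable from the others in $\lim_\ell\mb H(\ell)$.
\end{corollary}
\begin{proof}
Limit spaces are dense. Hence some $k$-dimensional limit space $\mc U$ contains, for each class, a vector within $1/3$ of the class indicator in every coordinate. For almost every $\mb H(0)$, the limit $\mb P_{\mc U}\mb H(0)$ has column space $\mc U$. Each of these vectors is then a linear readout of the limit, and we threshold it at $1/2$.
\end{proof}

\begin{remark}[A diameter of order $k$ is needed]
Let $k\ge5$, and attach more than $k+1$ leaves to one end of a path with $k-3$ nodes. The diameter is $k-3$. The signals that are constant on the leaves form an invariant space $\mc E$ of dimension $k-2$, and $\hA$ is scalar on $\mc E^\perp$. So for any framelet system and any $\mb Q\in\mc M$, there are numbers $\delta_p$ with $\mb Q\mb y\in\sum_{p\text{ leaf}}\delta_py_p\mb e_p+\mc E$ for all $\mb y\in\mc E^\perp$. Suppose $\mb Q\succeq0$ has a generic $k$-dimensional kernel. This kernel contains two independent vectors of $\mc E^\perp$ that vanish at no leaf. For both, $\delta_py_p$ is constant on the leaves, which forces all $\delta_p=0$. Then $\mc E^\perp\subseteq\ker\mb Q$, which is impossible by dimension.
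\end{remark}

\section{A matching lower bound on the number of bands}
\label{sect_lower}

\begin{theorem}\label{thm_lower}
Let $k\ge1$, and let $g_1,\dots,g_B$ be a framelet system. Suppose that $B<\binom{k+2}{2}$, or that $g_1,\dots,g_B$ are linearly independent. Then there are $\kappa>0$ and arbitrarily large connected graphs of bounded degree on which a random $k$-dimensional subspace $\mc U$ satisfies
\[
\Pr\big(\err(\mc U)\ge\kappa\big)\ge1-e^{-\kappa n}.
\]
\end{theorem}

\begin{corollary}\label{cor_threshold}
The least number of bands of a $k$-universal framelet system is $\binom{k+2}{2}$. The B-spline systems \cite{ronshen,dong}, including the Haar system, are not $k$-universal for any $k$, any order and any number of scales.
\end{corollary}
\begin{proof}
Large connected graphs of bounded degree have large diameter, so the first claim follows from Theorems \ref{thm_upper} and \ref{thm_lower}. For the second, let $x$ be the rescaled frequency. Up to constants, the system of order $s$ with $J$ scales consists of $\sin^rx\cos^{s-r}x$ for $1\le r\le s$, together with $\cos^sx$ times the system with $J-1$ scales evaluated at $2x$. The system with no scales is $\{1\}$. All these functions are entire. At $x=\pi/2$, the first $s$ vanish to the distinct orders $s-1,\dots,0$, and the others vanish to order at least $s$. Linear independence follows by induction on $J$.
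\end{proof}

The idea of the proof of Theorem \ref{thm_lower} is to find $k$ signals that have, in every framelet coefficient, the same total energy as a noise of much higher rank. No element of $\mc M$ can tell the two apart. A convolution that keeps the signals must then keep the noise as well. We first arrange this in a matrix model, then inside a graph, and finally show that a random target contains many approximate copies of the configuration.

\subsection{A matrix model}

Fix $\mb a_1,\dots,\mb a_B\in\sR^m$. Throughout this subsection we assume that
\begin{equation}\label{eq_hyp}
B<\tbinom{k+2}{2}\quad\text{or}\quad \mb a_1,\dots,\mb a_B\text{ are linearly independent}.
\end{equation}
For symmetric matrices, write $\mb S\sim\mb S'$ if $\mb a_b^\top\mb S\mb a_b=\mb a_b^\top\mb S'\mb a_b$ for all $b$. Call a pair $(\bs\Sigma,\mb R)$ \emph{confusable} if $\bs\Sigma\succ0$, the matrix $\mb R\succeq0$ has rank at most $k$, and $\bs\Sigma\sim\mb R$.

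\begin{lemma}\label{lem_pairs}
The pair $(\mb I_m,\mb I_m)$ is a sum of $m(m+1)$ confusable pairs.
\end{lemma}
\begin{proof}
Positive multiples of confusable pairs are confusable. By Carath\'eodory's theorem for cones, and by splitting terms if necessary, it suffices to find any finite sum.

Suppose $B<\binom{k+2}{2}$, and let $\mc A=\spn\{\mb a_b\}$. The matrices $\mb R\succeq0$ with range in $\mc A$ and $\mb R\sim\mb I$ form a compact convex set containing $\mb P_{\mc A}$. Its extreme points have rank at most $k$, by the argument of \cite{barvinok,pataki}. Namely, if $\mb R=\mb V\mb V^\top$ where $\mb V$ has more than $k$ independent columns, then $\mb V\mb S\mb V^\top\sim0$ for some symmetric $\mb S\ne0$, and $\mb V(\mb I\pm\epsilon\mb S)\mb V^\top$ lie in the set for small $\epsilon$. So $\mb P_{\mc A}$ is a convex combination of matrices $\mb V\mb V^\top\sim\mb I$ with $\mb V\in\sR^{m\times k}$. For $\mb w\perp\mc A$, the matrix $\mb V\mb V^\top+\mb w\mb w^\top$ is the average of the two matrices $(\mb V\pm\mb w\mb e_1^\top)(\mb V\pm\mb w\mb e_1^\top)^\top\sim\mb I$. Running through an orthonormal basis of $\mc A^\perp$, we obtain a convex combination $\mb I=\sum_t\pi_t\mb R_t$ with $\pi_t>0$ and all $(\mb I,\mb R_t)$ confusable. The pairs $(\pi_t\mb I,\pi_t\mb R_t)$ are as required.

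Suppose instead that the $\mb a_b$ are independent, and extend them to a basis $\mb a_1,\dots,\mb a_m$. Take $\mb v$ with all coordinates $\mb a_i^\top\mb v$ nonzero. Changing the signs of these coordinates gives $2^m$ vectors $\mb v_t$ that span $\sR^m$. For positive weights $\pi_t$ with sum $1$, let $\bs\Sigma=\sum_t\pi_t\mb v_t\mb v_t^\top$. Then $(\bs\Sigma,\bs\Sigma)=\sum_t\pi_t(\bs\Sigma,\mb v_t\mb v_t^\top)$ is a sum of confusable pairs. The matrices $\bs\Sigma$ with this last property form a convex cone. Its closure contains every $\mb v\mb v^\top$, hence the whole positive semidefinite cone. A convex set contains the interior of its closure, so this cone contains $\mb I$.
\end{proof}

Let $\mathbb S_0$ be the space of symmetric $N\times N$ matrices $\mb Y$ with $\mb Y\ones=0$. Given an orthogonal decomposition $\ones^\perp=\mc E_1\oplus\dots\oplus\mc E_m$ in $\sR^N$, with projections $\mb P_i$, define
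\[
\Phi_p(\mb Y)=\big(\mb e_p^\top\mb P_i\mb Y\mb P_j\mb e_p\big)_{i,j\le m},\qquad \Phi=(\Phi_1,\dots,\Phi_N).
\]
Let $\mc T$ be the space of $N$-tuples of symmetric $m\times m$ matrices whose sum is diagonal. Since $\trace(\mb P_i\mb Y\mb P_j)=0$ for $i\ne j$, the map $\Phi$ sends $\mathbb S_0$ into $\mc T$.

\begin{lemma}\label{lem_model}
There is an integer $N\ge k+2$, depending only on $m$ and $k$, for which one can choose the $\mb P_i$ with rational entries so that:
\begin{enumerate}[(a)]
\item $\Phi(\mathbb S_0)=\mc T$;
\item there are $\mb X_0\in\sR^{N\times k}$ with columns in $\ones^\perp$, and $\mb Y_0\in\mathbb S_0$ positive definite on $\ones^\perp$, such that $\Phi_p(\mb X_0\mb X_0^\top)\sim\Phi_p(\mb Y_0)$ for all $p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take the pairs $(\bs\Sigma_t,\mb R_t)$ of Lemma \ref{lem_pairs}, and $\epsilon>0$ with $\bs\Sigma_t\succeq\epsilon\mb I$ for all $t$. Factor
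\[
\mb R_t=\sum_{l\in\sZ_k}\mb v_{t,l}\mb v_{t,l}^\top,\qquad \bs\Sigma_t-\epsilon\mb I=\sum_{l\in\sZ_m}\mb w_{t,l}\mb w_{t,l}^\top .
\]
Let $\mc I=\{1,\dots,m(m+1)\}\times\sZ_{km}$, and let $1_\nu$ be the indicator of $\nu\in\mc I$. Consider the following list of maps $\bs\xi:\mc I\to\sR^m$:
\begin{enumerate}[(i)]
\item $(t,h)\mapsto\mb v_{t,l+h}$, one for each $l\in\sZ_k$;
\item $(t,h)\mapsto\mb w_{t,l+h}$, one for each $l\in\sZ_m$;
\item $1_\nu(\mb e_i+\mb e_j)+1_{\nu'}(\mb e_i-\mb e_j)$, for $i<j$ and ordered pairs $\nu\ne\nu'$.
\end{enumerate}
For each of them, $\sum_\nu\bs\xi(\nu)\bs\xi(\nu)^\top$ is diagonal. In (i) and (ii) this uses $\sum_t\mb R_t=\sum_t\bs\Sigma_t=\mb I$. The length $L$ of the list depends only on $m$ and $k$.

\emph{The decomposition.} Assign distinct nontrivial characters $\chi_{\bs\xi}$ of $\{\pm1\}^r$ to the entries of the list. Colour the other nontrivial characters with colours $1,\dots,m$ so that, for all $i,j$, every nontrivial character is a product of one of colour $i$ and one of colour $j$. A random colouring fails with probability at most $m^22^r(1-m^{-2})^{2^{r-1}-L-1}$, so this is possible for some $r=r(m,k)$.

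Identify $\sR^N$ with the functions on $\mc I\times\{\pm1\}^r$. Let $\mc E_i$ be spanned by the functions $\xi_i\chi_{\bs\xi}$ for $\bs\xi$ in the list, and by the functions $1_\nu\chi$ with $\chi$ of colour $i$. These spaces are orthogonal to each other and to $\ones$, by orthogonality of characters and the diagonal property above. Enlarge $\mc E_1$ so that their sum is $\ones^\perp$.

\emph{The image of the positive semidefinite cone.} Let $\mc C\subseteq\mc T$ be the convex cone of all $\Phi(\mb Y)$ with $\mb Y\in\mathbb S_0$, $\mb Y\succeq0$. We view its elements as matrix-valued functions on $\mc I\times\{\pm1\}^r$. For $\mb y_{\bs\xi}=\sum_i\xi_i\chi_{\bs\xi}$ we have $\Phi(\mb y_{\bs\xi}\mb y_{\bs\xi}^\top)=\bs\xi\bs\xi^\top$. Write $\mb E_{ij}=\mb e_i\mb e_j^\top$. Then $\mc C$ contains
\begin{align*}
&1_\nu\mb E_{ii},\\
&1_\nu(\mb E_{ii}+\mb E_{jj})\pm1_\nu\chi\,(\mb E_{ij}+\mb E_{ji}) &&(i\le j,\ \chi\ne1),\\
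&(1_\nu+1_{\nu'})(\mb E_{ii}+\mb E_{jj})\pm(1_\nu-1_{\nu'})(\mb E_{ij}+\mb E_{ji}) &&(i<j,\ \nu\ne\nu').
\end{align*}
The first two lines come from the vectors $1_\nu\chi'$ and $1_\nu(\chi'\pm\chi'')$, where $\chi',\chi''$ have colours $i,j$ and $\chi'\chi''=\chi$. The third comes from (iii). Hence $2\mb I\pm\mb Z\in\mc C$ whenever $\mb Z$ is $1_\nu\mb E_{ii}$ or one of the terms following a sign $\pm$ above. These $\mb Z$ span $\mc T$, as one sees by expanding in characters. So the constant function $\mb I$ is interior to $\mc C$ in $\mc T$. This proves (a).

Let $\bs\Sigma$ and $\mb R$ be the functions equal to $\bs\Sigma_t$ and $\mb R_t$ at all points with first index $t$. By (ii), $\bs\Sigma-\epsilon\mb I\in\mc C$, so $\bs\Sigma$ is interior to $\mc C$. We can thus subtract a small multiple of $\Phi(\mb P_{\ones^\perp})$ and stay in $\mc C$. This shows $\bs\Sigma=\Phi(\mb Y_0)$ with $\mb Y_0$ positive definite on $\ones^\perp$. Let the columns of $\mb X_0$ be the $k$ vectors $\mb y_{\bs\xi}$ from (i). Then $\Phi(\mb X_0\mb X_0^\top)=\mb R$, which proves (b).

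\emph{Rationality.} Approximate an orthonormal basis adapted to the $\mc E_i$ by rational vectors in $\ones^\perp$, and orthogonalize without normalizing. This gives rational projections whose map $\Phi':\mathbb S_0\to\mc T$ is arbitrarily close to $\Phi$. If it is close enough, $\Phi'$ is onto, and the equation $\Phi'(\mb Y)=\Phi'(\mb X_0\mb X_0^\top)+\bs\Sigma-\mb R$ has a solution near $\mb Y_0$. So (a) and (b) persist.
\end{proof}

\subsection{Realizing the model in a graph}

Now fix a system as in Theorem \ref{thm_lower} and write $\mb g=(g_1,\dots,g_B)^\top$. Let $\mc V$ be the span of the vectors $\mb g(\lambda)$, and $\mc H$ the span of the matrices $\mb g(\lambda)\mb g(\lambda)^\top$, over $\lambda\in[0,2]$. Set $m=B^2$ and take $N=N(m,k)$ from Lemma \ref{lem_model}.

By analyticity, there are rationals $\mu_1,\dots,\mu_m$ with $|\mu_i|<1/(2N)$ such that the matrices $\mb g(1-\mu_i)\mb g(1-\mu_i)^\top$ span $\mc H$. Let $\mb G\in\sR^{B\times m}$ have columns $\mb g(1-\mu_i)$. Then $\mc H$ consists of the matrices $\mb G\mb S\mb G^\top$ with $\mb S$ diagonal, and consequently $\mb G$ has range $\mc V$. Its rows $\mb a_b^\top$ satisfy \eqref{eq_hyp}, because independence of the $g_b$ means $\mc V=\sR^B$. Apply Lemma \ref{lem_model} to these rows, and rescale $\mb X_0$ and $\mb Y_0$ so that $\|\mb X_0\|_F\le1$.

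The matrix
\[
\mb A_0=\frac{1}{2N}\ones\ones^\top+\sum_i\mu_i\mb P_i
\]
is symmetric, with positive rational entries and row sums $1/2$. Let $d$ be a common denominator of its entries. Choose sets $S_{pq}=S_{qp}\subseteq\sZ_2^d$ of size $d(\mb A_0)_{pq}$ that contain $0$. Define a graph $\Gamma$ on $\{1,\dots,N\}\times\sZ_2^d$ by joining $(p,z)$ and $(q,z')$ when $z+z'\in S_{pq}$. It has all self-loops and is regular of degree $d/2$.

We call an induced copy of $\Gamma$ in a larger graph a \emph{block} if its nodes all have the same $d/2$ neighbours outside the copy. For a block, let $\mc F$ be the space of signals supported on $\Gamma$ with sum zero. It is invariant under $\hA$. Define an isometry $\mb J:\sR^N\to\sR^n$ by $(\mb J\mb y)(p,z)=2^{-d/2}y_p$ on $\Gamma$ and zero elsewhere. Put $\mc F_0=\mb J(\ones^\perp)\subseteq\mc F$ and $\mb X_*=\mb J\mb X_0$. For $\mb y\perp\ones$ we have $\hA\mb J\mb y=\mb J\mb A_0\mb y$, and hence
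\begin{equation}\label{eq_intertwine}
\mc W_b\mb J\mb y=\mb J\sum_iG_{bi}\mb P_i\mb y .
\end{equation}
We measure the size of a vector or matrix $\mb X$ on the block by the seminorm
\[
|\mb X|_\Gamma=\Big(\sum_{v\in\Gamma}\sum_b\|\bs\psi_{b,v}^\top\mb X\|^2\Big)^{1/2}.
\]
By tightness, $\sum_\Gamma|\mb X|_\Gamma^2\le\|\mb X\|_F^2$ for disjoint blocks. The framelet coefficients of a signal in $\mc F$ vanish outside $\Gamma$, so tightness also gives
\begin{equation}\label{eq_split}
|\mb x'+\mb x''|_\Gamma^2=\|\mb x'\|^2+|\mb x''|_\Gamma^2\qquad(\mb x'\in\mc F,\ \mb x''\perp\mc F).
\end{equation}

\begin{proposition}\label{prop_block}
There are constants $c_0,C_0>0$, independent of the surrounding graph, with the following property. Let $\mb Q\in\mc M$ be positive semidefinite, and let $\sigma=\trace(\mb Q\mb P_{\mc F_0})$. Then
\[
\langle\mb X_*,\mb Q\mb X_*\rangle\ge c_0\sigma,\qquad\text{and}\qquad
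|\mb y^\top\mb Q\mb x|\le C_0\,\sigma\,\|\mb y\|\,|\mb x|_\Gamma\quad\text{for all }\mb y\in\mc F_0,\ \mb x\in\sR^n .
\]
\end{proposition}
\begin{proof}
For symmetric $\mb Z$ and a node $v$, let $\Psi_v(\mb Z)=(\bs\psi_{b,v}^\top\mb Z\bs\psi_{b',v})_{b,b'}$. If $\mb Q=\bT$, then
\begin{equation}\label{eq_trace}
\trace(\mb Q\mb Z)=\sum_{b,v}\theta_{b,v}\Psi_v(\mb Z)_{bb}.
\end{equation}
For $\mb Y\in\mathbb S_0$, equation \eqref{eq_intertwine} shows that $\Psi_v(\mb J\mb Y\mb J^\top)$ equals $2^{-d}\mb G\Phi_p(\mb Y)\mb G^\top$ at $v=(p,z)$ and vanishes outside $\Gamma$. By Lemma \ref{lem_model}(b) and \eqref{eq_trace},
\[
\langle\mb X_*,\mb Q\mb X_*\rangle=\trace(\mb Q\mb J\mb Y_0\mb J^\top)\ge c_0\sigma,
\]
where $c_0$ is the least eigenvalue of $\mb Y_0$ on $\ones^\perp$.

The translations of $\sZ_2^d$, extended by the identity outside $\Gamma$, are automorphisms of the whole graph. Call a symmetric $\mb Z$ \emph{admissible} if it commutes with them and $\mb P_{\mc F^\perp}\mb Z\mb P_{\mc F^\perp}=0$. Such a $\mb Z$ has three properties.
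\begin{itemize}
\item For $v\notin\Gamma$ we have $\bs\psi_{b,v}\in\mc F^\perp$, so $\Psi_v(\mb Z)=0$.
\item The matrix $\Psi_{(p,z)}(\mb Z)$ does not depend on $z$. Its range lies in $\mc V$, since each vector orthogonal to $\mc V$ is a linear relation among the $g_b$. Thus it equals $2^{-d}\mb G\mb S_p\mb G^\top$ for some symmetric $\mb S_p$.
\item With $(\lambda_i,\mb u_i)$ the orthonormal eigenpairs of $\hL$, we have $\sum_v\Psi_v(\mb Z)=\sum_i(\mb u_i^\top\mb Z\mb u_i)\,\mb g(\lambda_i)\mb g(\lambda_i)^\top\in\mc H$. So we can change $\mb S_1$, keeping $\mb G\mb S_1\mb G^\top$ fixed, to make $\sum_p\mb S_p$ diagonal.
\end{itemize}
By Lemma \ref{lem_model}(a), there is $\mb Y\in\mathbb S_0$ with $\Psi_v(\mb J\mb Y\mb J^\top)=\Psi_v(\mb Z)$ for all $v$. The linear map $\mb Y\mapsto(2^{-d}\mb G\Phi_p(\mb Y)\mb G^\top)_p$ does not depend on the surrounding graph. We may therefore choose $\|\mb Y\|\le C_1\max_v\|\Psi_v(\mb Z)\|$ with a fixed $C_1$. By \eqref{eq_trace} and $\mb Q\succeq0$,
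\begin{equation}\label{eq_admissible}
|\trace(\mb Q\mb Z)|=|\trace(\mb Q\mb J\mb Y\mb J^\top)|\le C_1\sigma\max_v\|\Psi_v(\mb Z)\| .
\end{equation}

Split $\mb x=\mb x'+\mb x''$ as in \eqref{eq_split}. The matrix $\mb P_{\mc F}$ is admissible, and $\|\Psi_v(\mb P_{\mc F})\|\le\sum_b\|\bs\psi_{b,v}\|^2=1$. Hence
\[
|\mb y^\top\mb Q\mb x'|\le\trace(\mb Q\mb P_{\mc F})\|\mb y\|\|\mb x'\|\le C_1\sigma\|\mb y\|\|\mb x'\|.
\]
The vector $\mb x''$ is constant on $\Gamma$, so the symmetric part of $\mb x''\mb y^\top$ is admissible. For it, \eqref{eq_admissible} gives $|\mb y^\top\mb Q\mb x''|\le C_1\sigma\|\mb y\||\mb x''|_\Gamma$. By \eqref{eq_split} we can take $C_0=2C_1$.
\end{proof}

\subsection{Random targets at arbitrary depth}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
Divide a path with $Md/2$ nodes into $M$ groups of size $d/2$, and attach one block to each group. The graph is connected and has bounded degree, and $n/M$ is a constant. Fix a unit vector $\mb y\in\mc F_0$. The \emph{templates} of a block are the matrices $\mb X_*$ and $\mb y\bs\gamma^\top$ for $\bs\gamma\in\{0,1\}^k$, placed on that block. Let $R=\sqrt{4nk/M}$, and choose a constant $\rho$ with
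\begin{equation}\label{eq_rho}
c_0\rho\ge C_0(R+2)+1,\qquad \rho>4\sqrt k\,C_0N(R+2).
\end{equation}

\emph{A random target matches each template on many blocks.} Let $\mc U$ be the column space of a standard Gaussian $\mb X\in\sR^{n\times k}$. With exponentially small failure probability, $\|\mb X\|_F^2\le2nk$. The projections $\mb P_{\mc F}\mb X$ for the different blocks are independent of each other and of the remainder $\mb X^\circ$. Condition on $\mb X^\circ$ with $\|\mb X^\circ\|_F^2\le2nk$. Then at least $M/2$ blocks have $|\mb X^\circ|_\Gamma\le R$. For a given template $\bs\Xi$, each of them independently satisfies $\|\mb P_{\mc F}\mb X-\rho\bs\Xi\|_F\le1$ with probability at least a constant $\pi_0>0$. By Chernoff's bound, outside an event of probability exponentially small in $n$, we have $\|\mb X\|_F^2\le2nk$, and each template satisfies $|\mb X-\rho\bs\Xi|_\Gamma\le R+1$ on at least $\pi_0M/4$ blocks.

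Fix such an $\mb X$ and a constant $\epsilon\in(0,1/8]$ with $80\epsilon^2nk<\pi_0M/4$. Suppose that $\|\bT^\ell-\mb P_{\mc U}\|\le\epsilon$ for some $\bs\theta$ and $\ell$. By Weyl's inequality, $k$ eigenvalues $\tau$ of $\bT$ satisfy $|\tau^\ell-1|\le\epsilon$, and the others satisfy $|\tau|^\ell\le\epsilon$. Call the former \emph{dominant}, and let $\mb P$ be their spectral projection. Then $\|\mb P-\mb P_{\mc U}\|\le2\epsilon$. So $\widetilde{\mb X}=\mb P\mb X$ has the same range as $\mb P$, and $\|\widetilde{\mb X}-\mb X\|_F^2\le8\epsilon^2nk$. At most $8\epsilon^2nk$ blocks have $|\widetilde{\mb X}-\mb X|_\Gamma>1$. Thus, for each template,
\begin{equation}\label{eq_match}
|\widetilde{\mb X}-\rho\bs\Xi|_\Gamma\le R+2\quad\text{on more than $72\epsilon^2nk$ blocks.}
\end{equation}

\emph{Dominant eigenvalues of one sign.} If they are negative, then $\ell$ is even and we replace $\bs\theta$ by $-\bs\theta$. So assume they are positive, and let $\mb Q=\mb I-\bT/\tau_{\max}\succeq0$. An eigenvalue $q$ of $\mb Q$ on the range of $\mb P$ satisfies $q<1$ and $(1-q)^\ell\ge\frac{1-\epsilon}{1+\epsilon}$, so $q\le3\epsilon/\ell$. Hence
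\[
\|\mb Q\widetilde{\mb X}\|_F^2\le18\epsilon^2nk/\ell^2 .
\]
Every other eigenvalue satisfies $|1-q|^\ell\le\frac12$, so $q\ge1/(2\ell)$ by Bernoulli's inequality. Since $\dim\mc F_0=N-1>k$, each $\mc F_0$ contains a unit vector in $\ker\mb P$. Therefore $\sigma\ge1/(2\ell)$ on every block. On the blocks in \eqref{eq_match} for $\bs\Xi=\mb X_*$, Proposition \ref{prop_block}, applied column by column, and \eqref{eq_rho} give
\[
\langle\mb X_*,\mb Q\widetilde{\mb X}\rangle\ge\sigma\big(c_0\rho-C_0(R+2)\big)\ge\frac1{2\ell}.
\]
The copies of $\mb X_*$ have disjoint supports and norm at most $1$. Bessel's inequality yields $\|\mb Q\widetilde{\mb X}\|_F^2>72\epsilon^2nk/(4\ell^2)$, a contradiction.

\emph{Dominant eigenvalues of both signs.} Now $\tau_{\max}$ and $\tau_{\min}$ are both dominant. The matrices
\[
\mb Q_+=\frac{\tau_{\max}\mb I-\bT}{\tau_{\max}-\tau_{\min}},\qquad\mb Q_-=\mb I-\mb Q_+
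\]
lie in $\mc M$ and between $0$ and $\mb I$, so both have $\sigma\le N$. There are unit vectors $\bs\alpha_\pm\in\sR^k$ with $\mb Q_\pm\widetilde{\mb X}\bs\alpha_\pm=0$. Let $i$ and $j$ index entries of largest modulus of $\bs\alpha_+$ and $\bs\alpha_-$. One of the choices $\bs\gamma=\mb e_i$, $\bs\gamma=\mb e_j$, or (when $i\ne j$) $\bs\gamma=\mb e_i+\mb e_j$ gives $|\bs\gamma^\top\bs\alpha_\pm|\ge1/(2\sqrt k)$ for both signs. On a block in \eqref{eq_match} for $\bs\Xi=\mb y\bs\gamma^\top$, Proposition \ref{prop_block} gives
\[
\frac{\rho}{2\sqrt k}\,\mb y^\top\mb Q_\pm\mb y\le\big|\mb y^\top\mb Q_\pm(\widetilde{\mb X}-\rho\mb y\bs\gamma^\top)\bs\alpha_\pm\big|\le C_0N(R+2).
\]
Adding the two inequalities contradicts \eqref{eq_rho}.

Thus $\err(\mc U)\ge\epsilon$. The theorem follows for large $M$ and a small enough $\kappa$.
\end{proof}

\section{Universality at polynomial depth}
\label{sect_depth}

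Theorem \ref{thm_upper} gives geometric convergence but no bound on the rate. With more bands we obtain such a bound, by showing that the local approximations in \eqref{eq_energy} have nearly harmonic coefficients. Fix $k$ and a degree bound $\Delta\ge3$, put $s=k\Delta$, and let
\begin{equation}\label{eq_poly}
\beta_r(\lambda)=(1-\lambda)^rh(\lambda),\quad r=0,\dots,s,\qquad h(\lambda)=\Big(\sum_{r=0}^s(1-\lambda)^{2r}\Big)^{-1/2}.
\end{equation}

\begin{theorem}\label{thm_depth}
Consider the simplex system of \eqref{eq_poly}, which has $\binom{k\Delta+2}{2}$ bands, on a connected graph with degrees at most $\Delta$ and $n>\Delta^{k\Delta}$ nodes. For every $k$-dimensional subspace $\mc U$ and every $\epsilon\in(0,1)$, there is a filter with entries in $[\frac12,\frac32]$ such that
\[
\|\bT^\ell-\mb P_{\mc U}\|\le\epsilon\qquad\text{for all }\ell\ge C(n/\epsilon)^{3k\Delta+5},
\]
where $C$ depends only on $k$ and $\Delta$.
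\end{theorem}
\begin{proof}
Constants $C$ depend only on $k$ and $\Delta$ and may change from line to line. Let $\mb u=(\sqrt{d_p})_p$, which spans $\ker\hL$. Let $\mb S=h(\hL)$, so that $\|\mb S\|\le1$ and $\|\mb S^{-1}\|\le\sqrt{s+1}$.

\emph{A local inequality.} Let $\mc N_p$ be the space of $n\times k$ matrices supported on the rows adjacent to $p$. Its dimension is at most $s$. For $\mb Z\in\sR^{n\times k}$, define a linear map $\mb M_p(\mb Z):\mc N_p\to\sR^s$ by
\[
\mb M_p(\mb Z)\mb V=\big(\langle\hA^j\mb V,\mb Z\rangle\big)_{j=0}^{s-1}.
\]
Suppose a column $\mb v$ of $\mb V\in\mc N_p$ has $\mb u^\top\mb v\ne0$. Then $\mb v,\dots,\hA^{s-1}\mb v$ are independent. Otherwise their span would be invariant and would contain $\mb u$, although it is supported on at most $\Delta^s<n$ nodes. So the pairs $(\mb V,\mb Z)$ with $\|\mb V\|_F=1$, $\mb u^\top\mb V\ne0$ and $\mb M_p(\mb Z)\mb V=0$ form a manifold of dimension at most $(s-1)+(nk-s)<nk$. Consequently, for almost every $\mb Z$, the map $\mb V\mapsto\mb u^\top\mb V$ vanishes on $\ker\mb M_p(\mb Z)$.

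Let $f_p(\mb Z)$ be a minor of $\mb M_p(\mb Z)$, in the standard bases, of the largest size that is not identically zero. It is a homogeneous polynomial of degree between $1$ and $s$. For almost every $\mb Z$, each coordinate of $\mb V\mapsto\mb u^\top\mb V$ is a combination of the rows in this minor. If moreover the entries of $\mb Z$ are at most $2$ in modulus, Cramer's rule gives
\begin{equation}\label{eq_cramer}
\|\mb u^\top\mb V\|\le C\,|f_p(\mb Z)|^{-1}\|\mb M_p(\mb Z)\mb V\|\qquad(\mb V\in\mc N_p).
\end{equation}
The map $\mb M_p$ is determined by the ball of radius $s$ around $p$ and the degrees in it. Up to renaming variables, the $f_p$ therefore belong to a finite list that depends only on $k$ and $\Delta$.

\emph{Perturbing the target.} Let the columns of $\mb X$ be an orthonormal basis of $\mc U$. Put $\mb Z=\mb S\mb X+\eta\mb N$, where $\mb N$ is standard Gaussian and $\eta=\epsilon/(8\sqrt{(s+1)nk})$. As a polynomial in $\mb N$, the top-degree part of $f_p(\mb Z)$ is $f_p(\eta\mb N)$. This determines its top Hermite component, so $\|f_p(\mb Z)\|_{L^2}\ge\eta^s/C$. The Carbery--Wright inequality \cite{carbery} states that a nonzero polynomial $f$ of degree at most $s$ in independent Gaussians satisfies $\Pr(|f|\le\alpha\|f\|_{L^2})=O(s\alpha^{1/s})$, with an absolute constant. By a union bound and Markov's inequality, we can fix $\mb N$ such that
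\[
\|\mb N\|_F\le2\sqrt{nk},\qquad |f_p(\mb Z)|\ge(\eta/n)^s/C\quad\text{for all }p,
\]
and \eqref{eq_cramer} holds for all $p$. Then $\|\mb S^{-1}\mb Z-\mb X\|\le\epsilon/4$. So the column space $\mc U'$ of $\mb S^{-1}\mb Z$ has dimension $k$, and $\|\mb P_{\mc U'}-\mb P_{\mc U}\|\le\epsilon/4$.

\emph{The spectral gap.} Let $\mb y\in\sR^n$, $\delta^2=\mb y^\top\mb Q_{\mc U'}\mb y$ and $\mb w=\mb S\mb y$. By \eqref{eq_energy}, there are $\bs\gamma_p\in\sR^k$ such that the residuals
\[
r_{p,j}=\mb e_p^\top\hA^j(\mb w-\mb Z\bs\gamma_p),\qquad0\le j\le s,
\]
satisfy $\sum_{p,j}r_{p,j}^2=\delta^2$. Let $\mb V_p\in\mc N_p$ have rows $\hA_{pq}(\bs\gamma_q-\bs\gamma_p)^\top$. For $j<s$, expanding the definitions gives
\[
\langle\hA^j\mb V_p,\mb Z\rangle=r_{p,j+1}-\sum_q\hA_{pq}r_{q,j},\qquad
\mb u^\top\mb V_p=d_p^{-1/2}\sum_{q}\mb A_{pq}(\bs\gamma_q-\bs\gamma_p)^\top .
\]
By \eqref{eq_cramer}, $\|\sum_q\mb A_{pq}(\bs\gamma_q-\bs\gamma_p)\|\le C(n/\eta)^s\delta$ for all $p$. The least positive eigenvalue of $\mb D-\mb A$ on a connected graph is at least $n^{-2}$ \cite{fiedler}. With $\bar{\bs\gamma}$ the average of the $\bs\gamma_p$, it follows that
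\[
\Big(\sum_p\|\bs\gamma_p-\bar{\bs\gamma}\|^2\Big)^{1/2}\le Cn^{5/2}(n/\eta)^s\delta .
\]
Since $(\mb w-\mb Z\bar{\bs\gamma})_p=r_{p,0}+\mb e_p^\top\mb Z(\bs\gamma_p-\bar{\bs\gamma})$, the same bound holds for $\|\mb w-\mb Z\bar{\bs\gamma}\|$, and hence for $\dist(\mb y,\mc U')$. So $\ker\mb Q_{\mc U'}=\mc U'$, and the least positive eigenvalue of $\mb Q_{\mc U'}$ is at least $\zeta=\epsilon^{2s}n^{-3s-5}/C$. The filter of Proposition \ref{prop_filter} for $\mc U'$ then satisfies
\[
\|\bT^\ell-\mb P_{\mc U}\|\le\epsilon/4+e^{-\zeta\ell/(s+2)},
\]
which is at most $\epsilon$ in the stated range.
\end{proof}

\section{Concluding remarks}

We have shown that a spectral framelet convolution can keep almost any prescribed $k$-dimensional space of signals at infinite depth, and that exactly $\binom{k+2}{2}$ bands are needed for this. Linear relations among the bands are essential. The standard systems have none at any number of scales, whereas simplex framelets create them by recombining the $k+1$ bands of a single scale.

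These results concern the expressive power of the linearized model with one filter shared across layers. They do not address whether training finds the filter. The lower bound uses specially constructed graphs with a large degree bound, and fewer bands may suffice on random graphs. We also do not know whether polynomial depth can be achieved with the optimal number of bands.

\end{document}
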